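# A Sharp Dimension Threshold for the Markov Chain Marginal Bootstrap in Median Regression

Claude

*Autonomous unpublished manuscript*

The Markov chain marginal bootstrap (MCMB) for least absolute deviation regression starts from an estimate that fits $p$ of the $n$ observations exactly. We ask when the chain can leave that point, and whether it can be trapped again. We assume iid errors, exact arithmetic, and a chain length $K$ that dominates $\log^4n$ and is at most polynomial in $n$. For well-conditioned normal covariates without an intercept, we find the limiting coverage of the percentile intervals, for all but a vanishing fraction of the coefficients, throughout the range $p<n$. When $K=n^{b+o(1)}$, coverage falls from the nominal level to 0 as $p$ crosses $\{\pi(b+1/2)n\log n\}^{1/2}$, along an explicit curve. Forbidding steps shorter than a negligible power of $n$ removes the failure. For a class of continuous sub-Gaussian designs, the modified chain has nominal coverage in the same sense whenever $p\le n/\log^{40}n$.

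KEY WORDS: Confidence interval; Increasing dimension; Least absolute deviation; Phase transition; Quantile regression.

## 1. INTRODUCTION

Resampling is attractive in median regression because it avoids estimating the error density. Its cost is the repeated solution of a large linear program. The Markov chain marginal bootstrap of He and Hu (2002) replaces each such program by $p$ scalar equations. Kocherginsky, He, and Mu (2005) and Kocherginsky and He (2007) developed the method further, and a version of it is the default for large problems in the SAS procedure QUANTREG. The method was designed for high dimensions, but the theory in these articles keeps $p$ fixed.

Consider the model $Y_i=x_i'\beta+e_i$ $(i=1,\dots,n)$ with $\beta\in R^p$. The least absolute deviation (LAD) estimate $\hat\beta$ has $p$ zero residuals, so each marginal score
$$\sum_{i=1}^n x_{ij}\operatorname{sgn}(Y_i-x_i'b)$$
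has a jump of order $p$ at $b=\hat\beta$. The MCMB starts at this point, and it moves only when a resampled score, of order $n^{1/2}$, clears the jump. Every set of $p$ observations determines another point with jumps of this order. When does the chain get away from its starting value, and does it then avoid all the other traps?

We answer both questions under the conditions of Section 2.2. For normal covariates the first move takes about $\exp\{p^2/(\pi n)\}$ steps, up to a polynomial factor in $p/\sqrt n$. If that move occurs during the run, the chain is not trapped again and follows the autoregression identified by He and Hu. This gives a sharp threshold for validity, together with the limiting coverage inside the critical window. We also show that a minimum step length extends validity to $p\le n/\log^{40}n$.

The closest results in increasing dimension concern other procedures. Normal approximations for regression quantiles were obtained by Welsh (1989), He and Shao (2000), and Pan and Zhou (2021) under conditions of the form $p^3\log^2n=o(n)$; the last authors also treated the multiplier bootstrap. He, Pan, Tan, and Zhou (2023) reached $p^{8/3}=o(n)$, up to logarithms, by smoothing the loss. Those results apply to any prescribed contrast. Ours allow nearly linear $p$ and apply to all but $o(p)$ coefficients, or to every coefficient in the setting of Remark 1. El Karoui and Purdom (2018) showed that the paired and residual bootstraps can fail when $p$ is proportional to $n$. The failure found here occurs much earlier and is caused by marginal updating.

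Coordinate descent is known to stall on nonsmooth criteria such as LAD (Tseng 2001; Wu and Lange 2008; Naik and Kundu 2026), and perturbing a stalled iterate is a familiar remedy. We know of no earlier analysis of this effect for the MCMB. Our main tool is a linearization of the LAD score that holds simultaneously along all coordinatewise paths in a large ball. Its only appreciable error comes from residuals that are almost exactly 0.

Section 2 describes the algorithm and locates the threshold. Section 3 treats the minimum step rule, and Section 4 discusses the scope of the results. All proofs are in the Appendix.

## 2. METHOD AND THEORY

### 2.1 The Algorithm

We study the algorithm of He and Hu (2002, eq. 12). Like the method of Parzen, Wei, and Ying (1994), it uses the known distribution of the error signs. Let $j_t\in\{1,\dots,p\}$ be congruent to $t$ modulo $p$.

1. Start from $b=\hat\beta$.
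2. At step $t$, draw independent symmetric signs $\varepsilon_{1t},\dots,\varepsilon_{nt}$.
3. With $j=j_t$ and the other coordinates held fixed, replace $b_j$ by the nearest root of
$$\sum_{i=1}^n x_{ij}\operatorname{sgn}(Y_i-x_i'b)=\sum_{i=1}^n x_{ij}\varepsilon_{it}.\tag{1}$$
4. Record the state after $kp$ steps as $\hat\beta^{(k)}$, for $k=1,\dots,K$.

The left side of (1) is a nonincreasing step function of $b_j$. A root is a point at which the right side lies between the two one-sided limits, endpoints included. A root always exists.

Let $T$ be the first step at which the state changes. For fixed $\alpha\in(0,1)$, let $I_j$ be the interval between the empirical $\alpha/2$ and $1-\alpha/2$ quantiles of $\hat\beta_j^{(1)},\dots,\hat\beta_j^{(K)}$. We write $P_*$ and $E_*$ for probability and expectation given the data.

### 2.2 Asymptotic Validity

The quantities $p<n$ and $K$, and the law of the covariates, may depend on $n$. The density $f$ and the constant $C_0$ do not.

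(C1) The $e_i$ are iid and independent of the covariates. They have median 0 and a bounded density $f$ that is Lipschitz at 0, with $\gamma=2f(0)>0$.

(C2) The $x_i$ are iid copies of $x$. The matrix $Q=Exx'$ has unit diagonal and eigenvalues in $[1/C_0,C_0]$, and $P(|x'u|>s)\le2e^{-s^2/C_0}$ for all unit vectors $u$ and all $s>0$.

(C3) For every unit vector $u$, the variable $x'u$ has a conditional density bounded by $C_0$ given the coordinates of $x$ outside the support of $u$.

(C4) $K/\log^4n\to\infty$ and $K\le n^{C_0}$.

Conditions (C2) and (C3) hold for $N(0,Q)$ covariates when $Q$ is a well-conditioned correlation matrix. They also hold for independent standardized sub-Gaussian covariates with bounded densities, because unit linear combinations of such variables have bounded densities (Rudelson and Vershynin 2015).

Let $A$ be the lower triangular part of $Q$, diagonal included, and put $\Lambda=I-A^{-1}Q$. The limiting process of He and Hu is the stationary autoregression
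$$Z_k=\Lambda Z_{k-1}+\gamma^{-1}A^{-1}g^{(k)},\qquad g^{(k)}\ \text{iid } N(0,I).\tag{2}$$
Because $A+A'=Q+I$, its marginal law is $N(0,\gamma^{-2}Q^{-1})$.

We say that the chain is *valid from step $T$* if there is a version of (2), independent of the data and of $T$, such that
$$\frac1{Kp}\sum_{k=1}^K\bigl\|\sqrt n(\hat\beta^{(k)}-\hat\beta)-Z_k1\{kp\ge T\}\bigr\|^2\to0\quad\text{in probability}.\tag{3}$$
This is an averaged analog of their property (P4). The next lemma converts it into a statement about coverage.

**Lemma 1.** Assume (C1)–(C4) and $p\le n/\log^{40}n$. Suppose that (3) holds and that, for some $\lambda\in[0,\infty]$,
$$P_*(T>sKp)\to e^{-\lambda s}\quad\text{in probability, for every } s\in(0,1].\tag{4}$$
Then
$$\frac1p\sum_{j=1}^p\bigl|P(\beta_j\in I_j)-c_\alpha(\lambda)\bigr|\to0,\qquad c_\alpha(\lambda)=\int_\alpha^1\bigl\{1-e^{-\lambda(1-\alpha/u)}\bigr\}\,du.\tag{5}$$

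The function $c_\alpha$ increases strictly from $c_\alpha(0)=0$ to $c_\alpha(\infty)=1-\alpha$.

*Remark 1.* Suppose that the coordinates of $x$ are exchangeable and that the columns are put in random order before the run. The coverage of each coefficient then equals the average coverage, so (5) gives the limit for every coefficient.

### 2.3 The Threshold

With $\Phi$ the standard normal distribution function, define
$$z_n=p\sqrt{2/(\pi n)},\qquad \lambda_n=2Kp\,\Phi(-z_n).\tag{6}$$

**Theorem 1.** Assume (C1) and (C4), and let $x\sim N(0,Q)$ for any nonsingular correlation matrix $Q$. If $\lambda_n\to\lambda\in[0,\infty]$, then (4) holds.

The limiting waiting time thus depends on neither $f$ nor $Q$. The next theorem shows that a single move frees the chain for the rest of the run. It does not need normality.

**Theorem 2.** Assume (C1)–(C4) and $p\le n^{0.55}$. Then the chain is valid from step $T$.

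For normal covariates and $p>n^{0.55}$, Theorem 1 shows that with probability tending to 1 there is no move during the run. The two theorems therefore cover all dimensions.

**Theorem 3.** Assume (C1)–(C4) with $x\sim N(0,Q)$, and let $p<n$ be arbitrary. If $\lambda_n\to\lambda\in[0,\infty]$, then (5) holds. In particular, let $K=n^{b+o(1)}$ with $b\ge0$, and put
$$p_*=\{\pi(b+1/2)\,n\log n\}^{1/2}.$$
For every $\epsilon>0$, the average coverage tends to $1-\alpha$ if $p\le(1-\epsilon)p_*$, and to 0 if $p\ge(1+\epsilon)p_*$. In the second case, with probability tending to 1, every interval is a single point.

To indicate the scale, take $n=5000$ and $K=200$, the values that He and Hu used with $p=20$. At $p=300$, 350, 400, and 500, formula (6) gives $\lambda_n\approx43$, 5.5, .51, and .002. The corresponding values of $c_{.1}(\lambda_n)$ are .90, .86, .28, and .00. These are evaluations of the limit formula, not simulation results.

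## 3. MARKOV CHAIN MARGINAL BOOTSTRAP WITH A MINIMUM STEP

Fix any $a\ge1$, and replace step 3 of the algorithm by the following.

3′. Find the nearest root of (1). If it is at least $n^{-a}$ away from $b_j$, move to it. Otherwise, increase $b_j$ by $n^{-a}$.

The rule costs one comparison per step and uses no extra randomness. It makes $T=1$.

**Theorem 4.** Assume (C1)–(C4) and $p\le n/\log^{40}n$. Then the modified chain is valid from step 1, and
$$\frac1p\sum_{j=1}^p\bigl|P(\beta_j\in I_j)-(1-\alpha)\bigr|\to0.$$
The same holds when the first coordinate of $x$ is an intercept and (C3) is assumed only for vectors $u$ with $u_1=0$.

A heuristic explains why so small a step is enough. At a small distance from a trap, the $p$ residuals form a cluster whose width is proportional to that distance. When $p\gg\sqrt n$, each new coordinate multiplies the squared distance by about $1+cn/p^2$. The cluster therefore dissolves in $O(p^2n^{-1}\log n)$ steps, which is a small part of one sweep if $p\log n\ll n$. The proof does not track the cluster. It shows that no path with steps of length at least $n^{-a}$ can spend much time near traps.

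*Remark 2.* The results extend to a fixed quantile level $\tau$, when the errors have $\tau$th quantile 0. Replace $\operatorname{sgn}$ by $\operatorname{sgn}+2\tau-1$, and replace $\varepsilon_{it}$ by $2(\tau-b_{it})$ with $b_{it}$ Bernoulli($\tau$). Differences of scores are unchanged, and score variances are multiplied by $\nu^2=4\tau(1-\tau)$. The same proofs apply with $\nu Z_k$ in place of $Z_k$ and $z_n/\nu$ in place of $z_n$. The threshold becomes $\nu p_*$.

## 4. DISCUSSION AND CONCLUSIONS

For the normal designs considered here, the MCMB for LAD regression fails at dimensions of order $(n\log n)^{1/2}$, and it fails by not moving. Once movement is enforced, marginal updating remains valid up to nearly linear dimension. Four comments delimit these conclusions.

1. Theorems 1–3 describe the algorithm in exact arithmetic. Rounding error may act like rule 3′ and release the chain. Whether it does so depends on the implementation, and we make no claim about particular software.

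2. The constant in $p_*$ is derived for normal covariates without an intercept. Discrete covariates violate (C3) and are not covered. We also do not treat the transformed versions of the algorithm cited in Section 1.

3. Outside the setting of Remark 1, our statements allow $o(p)$ exceptional coefficients. In Theorem 4 the intercept may be one of them.

4. We have not tried to optimize the exponents .55 and 40. The behavior of the modified chain when $p/n$ has a positive limit remains open.

## APPENDIX: PROOFS OF MAIN RESULTS

Throughout, $n$ is large and $L=\log n$. The constants $c$ and $C$ depend only on $f$, $C_0$, and $a$, with $a=1$ for the original chain. The abbreviation "whp" means with probability tending to 1, and $\iota_j$ is the $j$th unit vector.

We work with $\theta=\sqrt n(b-\beta)$. On this scale the estimate is $\hat\theta$ and the state after step $t$ is $\theta_t$. Put
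$$r_i(\theta)=\sqrt n\,e_i-x_i'\theta,\qquad S(\theta)=n^{-1/2}\sum_ix_i\operatorname{sgn}r_i(\theta),\qquad \xi_t=n^{-1/2}\sum_ix_{ij_t}\varepsilon_{it},$$
where $\operatorname{sgn}0=0$, and let $N_s(\theta)=\#\{i:|r_i(\theta)|\le s\}$. We write $r(\theta)$ for a generic residual. Given $x$, its density is at most $C/\sqrt n$.

Let $X_I$ be the matrix with rows $x_i'$, $i\in I$. Standard sub-Gaussian tail bounds (Vershynin 2018, chaps. 2 and 4) and union bounds show that whp
$$\max_{i,j}|x_{ij}|\le L,\qquad \max_j\Bigl|n^{-1}\sum_ix_{ij}^2-1\Bigr|\le \frac L{\sqrt n},\qquad \max_{|I|\le2p}\|X_I\|\le C\sqrt{pL}.\tag{A.1}$$
By the inequalities of Markov and Hoeffding, whp we also have
$$\|S(0)\|\le\sqrt p\,L,\qquad \max_{t\le Kp}|\xi_t|\le L.\tag{A.2}$$
We work on these events without further mention.

Let $H$ be the set of zero residuals at $\hat\theta$. Optimality gives
$$S(\hat\theta)=-n^{-1/2}\sum_{i\in H}\chi_ix_i,\qquad|\chi_i|\le1.\tag{A.3}$$
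When the data have a joint density, as they do in Theorems 1–3, almost surely $\hat\theta$ is unique, $|H|=p$, and $X_H$ is invertible (see Koenker 2005, sec. 2.2).

### Proof of Theorem 1

By (A.3), an update of coordinate $j$ moves the chain from $\hat\theta$ if and only if $\xi_t\notin[-z_j^+,z_j^-]$, where
$$z_j^\pm=n^{-1/2}\sum_{i\in H}(|x_{ij}|\pm\chi_ix_{ij}).$$

Write the design matrix as $GQ^{1/2}$, where $G$ has standard normal entries and rows $G_i'$. Multiplying $G$ on the right by an orthogonal matrix changes neither its law nor $(H,\chi)$. Since $Q^{1/2}\iota_j$ is a unit vector, $\sqrt n\,z_j^\pm$ has the law of
$$F^\pm(v)=\sum_{i\in H}(|G_i'v|\pm\chi_iG_i'v),$$
where $v$ is uniform on the unit sphere and independent of the data.

Whp, $\|G_i\|=\sqrt p+O(L)$ for all $i$, and $\|G_H\|\le C\sqrt{pL}$. Because $E|v_1|=\{2/(\pi p)\}^{1/2}\{1+O(1/p)\}$, the mean of $F^\pm$ over $v$ is then $p\sqrt{2/\pi}+O(\sqrt pL)$. Its Lipschitz constant is at most $Cp\sqrt L$. A 1-Lipschitz function on the sphere differs from its mean by more than $s$ with probability at most $2e^{-cps^2}$. Taking $s=L/\sqrt p$, we obtain whp
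$$\max_{j,\pm}|z_j^\pm-z_n|\le CL^2\sqrt{p/n}.\tag{A.4}$$

Let $q_j$ be the conditional probability of a move in coordinate $j$, so that
$$P_*(T>sKp)=\prod_{t\le sKp}(1-q_{j_t}).$$
Suppose first that $p\le\sqrt nL$. Then $z_n\le L$, and the error in (A.4) is $O(n^{-1/5})$. Cramér's theorem, in the form given by Feller (1943), applies to sums of independent centered variables bounded by $\kappa$ with total variance 1. It states that the probability of exceeding $z\ge0$ is $\{1+o(1)\}\Phi(-z)$, uniformly as $\kappa(1+z)^3\to0$. With $\kappa=CL/\sqrt n$, it gives $q_j=\{2+o(1)\}\Phi(-z_n)$ uniformly in $j$, and (4) follows.

If $p>\sqrt nL$, then (A.4) and Hoeffding's inequality give $q_j\le2e^{-cL^2}$. Both $Kp\max_jq_j$ and $\lambda_n$ tend to 0, so (4) holds again. ∎

### Linearization Along Coordinate Paths

From now until the proof of Theorem 3, assume that $p\le n/L^{40}$. Put
$$\delta=(p/n)^{1/4}\le L^{-10},\qquad\rho=\sqrt p\,L^4,\qquad\eta=n^{1/2-a},\qquad\sigma=n^{-20-a},$$
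and let $\mathcal B=\{\theta:\|\theta\|\le\rho L\}$.

The first lemma is a known bound for Gauss–Seidel iteration (cf. Oswald 1994).

**Lemma A.1.** We have $\|A^{-1}\|\le2$ and $\|\Lambda^k\|\le C(1-c/L^2)^k$. Suppose that $u_0=0$, that $u_t-u_{t-1}$ is a multiple of $\iota_{j_t}$, and that $(Qu_t)_{j_t}=w_t$. Let $w^{(k)}$ be the vector of inputs in sweep $k$. Then
$$u_{kp}=\Lambda u_{(k-1)p}+A^{-1}w^{(k)},\qquad\|u_t\|\le CL^2\max_k\|w^{(k)}\|.$$
In the last bound, the inputs after step $t$ may be replaced by 0.

*Proof.* The identity $A+A'=Q+I$ gives $u'Au\ge\|u\|^2/2$, so $\|A^{-1}\|\le2$. Repeated halving of the index set writes $A-I$ as a sum of $\lceil\log_2p\rceil$ matrices, each made of submatrices of $Q$ with disjoint rows and columns. Hence $\|A\|\le CL$.

For $d=\Lambda u-u$ we have $Ad=-Qu$, and therefore
$$(\Lambda u)'Q(\Lambda u)=u'Qu-\|d\|^2\le(1-c/L^2)\,u'Qu.$$
This bounds $\|\Lambda^k\|$. The recursion is the matrix form of one sweep. Summing it bounds each $u_{kp}$. Every coordinate of $u_t$ comes from one of the two ends of its sweep, which bounds $u_t$. ∎

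Call a variable $V$ *of type* $(\mu,\kappa)$ if $E|V|^s\le s!\,\mu\kappa^s$ for all integers $s\ge1$. For $n$ independent copies, Bernstein's inequality gives
$$P\Bigl\{\Bigl|\sum_i(V_i-EV)\Bigr|>C\kappa(\sqrt{n\mu z}+z)\Bigr\}\le2e^{-z}.\tag{A.5}$$
We always take $z$ to be a large multiple of $pL$, which permits a union bound over $e^{O(pL)}$ variables.

To *round* a vector is to round each coordinate toward 0 to a multiple of $\sigma/n^2$. This changes each residual by at most $\sigma$. It leaves at most $3n^3/\sigma$ possible values for a coordinate in $[-n,n]$.

We need one counting bound. Fix a set of $M\ge0$ coordinates and an integer $1\le\ell\le n$, and let $U=p+\ell M$. Consider the event that there are $\ell$ points of $\mathcal B$, agreeing outside these coordinates, such that $2U$ distinct rows each satisfy $|r_i|\le\sigma$ at one of the points. Round the points, and take a union bound over them and over the assignments of rows to points. The probability of the event is at most
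$$(3n^3/\sigma)^U(n\ell)^{2U}\sigma^{2U}\le(3n^7\sigma)^U.\tag{A.6}$$
With $M=0$ and $\ell=1$, this shows that whp $N_\sigma\le2p$ throughout $\mathcal B$.

Define
$$R(\theta)=S(\theta)+\gamma Q(\theta-\hat\theta),\qquad\theta^\circ=(\gamma Q)^{-1}S(0).$$
The next lemma is a Bahadur representation of the usual kind (cf. He and Shao 2000; Pan and Zhou 2021).

**Lemma A.2.** Whp, both $\sup_{\mathcal B}\|R\|$ and $\|\hat\theta-\theta^\circ\|$ are at most $CL^3\delta\sqrt p$. In particular, $\|\hat\theta\|\le C\sqrt pL$.

*Proof.* Let $R^\circ(\theta)=S(\theta)-S(0)+\gamma Q\theta$ and $\bar R=ER^\circ$. By (C1), for unit $v$,
$$|v'\{\bar R(\theta)-\bar R(\vartheta)\}|\le Cn^{-1/2}E\bigl\{|x'v|\,|x'(\theta-\vartheta)|\,(|x'\theta|+|x'\vartheta|)\bigr\}.$$
Thus
$$\bar R(0)=0,\qquad\bar R\text{ is }C\delta^2L^5\text{-Lipschitz on }\mathcal B.\tag{A.7}$$

For $\theta\in\mathcal B$, the variable $x'v\{\operatorname{sgn}r(\theta)-\operatorname{sgn}r(0)\}$ vanishes unless $|r(0)|\le|x'\theta|$, so it is of type $(\delta^2L^5,C)$. Apply (A.5) to all rounded $\theta$ and all $v$ in a $1/2$-net of the sphere. Rounding changes at most $2p$ signs, so by (A.1) it changes $S$ by at most $Cp\sqrt{L/n}$. It follows that
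$$\sup_{\mathcal B}\|R^\circ\|\le CL^3\delta\sqrt p.$$

By (A.2), we then have $\theta'S(\theta)<0$ on the boundary of $\mathcal B$, and convexity gives $\hat\theta\in\mathcal B$. By (A.1) and (A.3), $\|S(\hat\theta)\|\le Cp\sqrt{L/n}$. The claims now follow from the identities
$$\gamma Q(\hat\theta-\theta^\circ)=R^\circ(\hat\theta)-S(\hat\theta),\qquad R=R^\circ-\gamma Q(\hat\theta-\theta^\circ).\qquad∎$$

Lemma A.2 bounds all components of $R$ at one point. The chain, however, evaluates each component at a different point. Call $\theta^0,\dots,\theta^m$, with $m\le p$, a *staircase* if each $\theta^t-\theta^{t-1}$ is a multiple of $\iota_{j(t)}$, where $j(1),\dots,j(m)$ are cyclically consecutive. We first bound the visits of one residual to a neighborhood of 0 along a staircase, using Kac's moment method for occupation times.

**Lemma A.3.** Let $\mathcal I$ be a set of at most $n$ integers. Let $\theta^{(q)}$, $q\in\mathcal I$, be points taken in order from a fixed staircase, and suppose that for some $h>0$,
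$$\|\theta^{(q)}-\theta^{(q')}\|^2\ge h^2(|q-q'|-1)\quad\text{for all }q,q'.$$
If $w_q\ge0$ and $\sum w_q^2\le1$, then
$$V=\sum_qw_q1\{|r(\theta^{(q)})|\le6Lh\}$$
is of type $(h\sqrt{|\mathcal I|/n},\,CL^2)$.

*Proof.* Fix $q_1\le\dots\le q_s$. Given $x$, the event indexed by $q_1$ has probability at most $CLh/\sqrt n$. If all $s$ events occur, then
$$|x'(\theta^{(q_{l+1})}-\theta^{(q_l)})|\le12Lh\qquad(l<s).$$
These increments have disjoint supports. By (C3), the $s$ events have joint probability at most
$$\frac{CLh}{\sqrt n}\prod_{l<s}\frac{CL}{(q_{l+1}-q_l+1)^{1/2}}.$$
Here a factor whose gap is 0 or 1 is simply an upper bound for 1. The Cauchy–Schwarz inequality gives
$$\sum_{q\ge q'}w_q(q-q'+1)^{-1/2}\le L,\qquad\sum_qw_q\le|\mathcal I|^{1/2}.$$
Expand $V^s$, order the indices at the cost of a factor $s!$, and sum over $q_s,\dots,q_1$ in turn. ∎

**Lemma A.4.** Whp, every staircase in $\mathcal B$ satisfies
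$$\Bigl\{\sum_{t=1}^mR_{j(t)}(\theta^t)^2\Bigr\}^{1/2}\le CL^7\delta\sqrt p+\frac{2L}{\sqrt n}\Bigl\{\sum_{t=1}^mN_\sigma(\theta^t)^2\Bigr\}^{1/2}.\tag{A.8}$$
Whp, every staircase in $\mathcal B$ whose steps all have length at least $\eta$ also satisfies
$$\Bigl\{\sum_{t=1}^mN_{2L\eta}(\theta^t)^2\Bigr\}^{1/2}\le CL^3p.\tag{A.9}$$

*Proof.* Rounding preserves staircases. It changes $R_{j(t)}(\theta^t)$ by at most $2Ln^{-1/2}N_\sigma(\theta^t)+C\sigma$. A rounded staircase is determined by its endpoints, $j(1)$, and $m$, so there are $e^{O(pL)}$ of them. In view of Lemma A.2, for (A.8) it suffices to show that
$$\Bigl|\sum_tv_t\{R_{j(t)}(\theta^t)-R_{j(t)}(\theta^0)\}\Bigr|\le CL^7\delta\sqrt p\tag{A.10}$$
for all rounded staircases and all $v$ in a $1/2$-net of the unit sphere of $R^m$.

*Chaining.* We measure time by squared distance. Let $s_t=\|\theta^t-\theta^0\|^2$, so that $\|\theta^t-\theta^{t'}\|^2=|s_t-s_{t'}|$. Put $D=3\rho L$ and $h_k^2=2^{-k}D^2$. Group the indices $0,\dots,m$ by the value of $\lfloor s_t/h_k^2\rfloor$, and let $\pi_k(t)$ be the first index in the group of $t$. Then $\pi_0(t)=0$, and $\theta^{\pi_k(t)}=\theta^t$ once $h_k\le\sigma/n^2$. The sum in (A.10) therefore telescopes over $O(L)$ levels.

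Fix $k$, write $h=h_k$, and let $\mathcal I$ be the set of group labels, so that $|\mathcal I|\le D^2/h^2$. On group $q$, the map $\pi_k$ has a single value $a_q$. The map $\pi_{k+1}$ takes this value and at most one other value $b_q$; put $b_q=a_q$ if there is no other. Define
$$u^{(q)}=\theta^{b_q}-\theta^{a_q},\qquad v^{(q)}=\sum v_t\iota_{j(t)},\qquad w_q=\|v^{(q)}\|,$$
where the sum is over those $t$ in group $q$ with $\pi_{k+1}(t)\ne a_q$. The $u^{(q)}$ have disjoint supports and norms at most $h$. The $v^{(q)}$ also have disjoint supports, and $\sum w_q^2\le1$.

The passage from level $k$ to level $k+1$ contributes
$$\sum_qv^{(q)\prime}\{R^\circ(\theta^{b_q})-R^\circ(\theta^{a_q})\}.$$
By (A.7), its mean is at most $C\delta^2L^5h\sum w_q\le C\delta^2L^5D\le C\delta\sqrt p$ in absolute value. Its centered part is $n^{-1/2}\sum_i(V_i-EV)$, where
$$V=\sum_qx'v^{(q)}\{\operatorname{sgn}r(\theta^{b_q})-\operatorname{sgn}r(\theta^{a_q})\}.$$

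*Moments at one level.* Let $J$ count the $q$ for which $|x'u^{(q)}|>Lh$ or $|x'v^{(q)}|>Lw_q$. The two signs in a term of $V$ can differ only if $|r(\theta^{a_q})|\le|x'u^{(q)}|$. Hence
$$|V|\le2L\sum_qw_q1\{|r(\theta^{a_q})|\le Lh\}+2J^{1/2}\Bigl\{\sum_q(x'v^{(q)})^2\Bigr\}^{1/2}.$$
By Lemma A.3, the first term is of type $(D/\sqrt n,CL^3)$.

If $J\ge l$, then one of the two orthogonal families contains $l'=\lceil l/2\rceil$ vectors whose normalized projections exceed $L$ in absolute value. Some signed sum of these projections exceeds $l'L$. By (C2),
$$P(J\ge l)\le4(2n)^{l'}e^{-l'L^2/C_0}\le n^{-2l},$$
and so $EJ^s\le s!/n$. Minkowski's inequality gives $E\{\sum_q(x'v^{(q)})^2\}^s\le s!\,C^s$. By Cauchy–Schwarz, the second term is of type $(n^{-1/2},C)$.

Thus $V$ is of type $(D/\sqrt n,CL^3)$, and (A.5) bounds the centered part by $CL^6\delta\sqrt p$. Summing over the levels proves (A.10).

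*The second bound.* After rounding, all steps have length at least $h=\eta/2$, and the tolerance $2L\eta$ grows to at most $6Lh$. For a unit vector $w$, Lemma A.3 shows that $\sum_t|w_t|1\{|r(\theta^t)|\le6Lh\}$ is of type $(\sqrt p/n,CL^2)$, because $\eta\le n^{-1/2}$. By (A.5), its sum over the rows is at most $CL^3p$, simultaneously for all such rounded staircases and all $w$ in a $1/2$-net. This proves (A.9). ∎

### The Location of the Traps

Assume in this subsection that $p\le n^{0.55}$, and put $N=\lceil n^{0.47}\rceil$ and $M=\lceil n^{0.35}\rceil$. Call $\theta$ *crowded* if $N_\sigma(\theta)\ge N$. If $2p<N$, then whp $\mathcal B$ contains no crowded point. Otherwise $M\le p$. In that case a *slice* through $\theta$ is the set of points of $\mathcal B$ that agree with $\theta$ outside some set $W$ of $M$ cyclically consecutive coordinates.

**Lemma A.5.** If $N/2\le p\le n^{0.55}$, then the following hold whp.

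(a) In every slice, the crowded points can be covered by $n$ balls of radius $n^{-2}$.

(b) In every slice through $\hat\theta$, all crowded points are within $n^{-2}$ of $\hat\theta$.

(c) $|r_i(\hat\theta)|>1/n$ for all $i\notin H$.

*Proof.* Whp, for every $W$ and every unit vector $u$ supported on $W$, fewer than $2M$ rows satisfy $|x_i'u|\le n^{-5}$. Indeed, an $n^{-6}$-net and (C3) bound the probability of failure by
$$p(3n^6)^Mn^{2M}(Cn^{-5})^{2M}\to0.$$
Consequently, two points of a slice at distance at least $n^{-2}$ share fewer than $2M$ rows with $|r_i|\le\sigma$.

Let $\ell=\lceil8p/N\rceil$, so that $\ell M=O(n^{0.43})=o(N)$. Suppose that a slice contains $\ell$ crowded points at mutual distances at least $n^{-2}$. The number of rows with $|r_i|\le\sigma$ at one or more of these points is at least
$$\ell N-\ell^2M\ge\ell N/2\ge2(p+\ell M).$$
By (A.6), whp this happens for no $W$. A maximal separated set of crowded points therefore has fewer than $\ell\le n$ elements, which proves (a).

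Next fix a set $I$ of rows and signs $(s_i)_{i\in I}$. Suppose that the residuals at $\hat\theta$ are nonzero on $I$ and have these signs. The convex function
$$\sum_{i\notin I}|r_i(\theta)|+\sum_{i\in I}s_ir_i(\theta)$$
then agrees with the LAD criterion near $\hat\theta$, so $\hat\theta$ is its unique minimizer. The minimizers of this function do not depend on $(e_i)_{i\in I}$. Condition on everything else and sum over the signs. For fixed $u$ and $\epsilon>0$, we obtain
$$P\{I\cap H=\emptyset,\ |r_i(\hat\theta+u)|\le\epsilon\text{ for all }i\in I\}\le(C\epsilon/\sqrt n)^{|I|}.\tag{A.11}$$
Taking $|I|=1$, $u=0$, and $\epsilon=1/n$, and summing over the rows, proves (c).

Finally, let $\hat\theta+u$ be a crowded point of a slice through $\hat\theta$, with $\|u\|\ge n^{-2}$. At this point, at least $N-2M\ge2M$ rows outside $H$ satisfy $|r_i|\le\sigma$. Round $u$ and apply (A.11) with $\epsilon=2\sigma$ and $|I|=2M$. The probability that such a point exists is at most
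$$p(3n^3/\sigma)^Mn^{2M}\sigma^{2M}\to0.$$
This proves (b). ∎

### Proof of Theorems 2 and 4

We work on the events of the preceding lemmas. For $t\ge T$, put
$$\omega_t=\xi_t+\gamma\{Q(\theta_t-\hat\theta)\}_{j_t}=\{\xi_t-S_{j_t}(\theta_t)\}+R_{j_t}(\theta_t).\tag{A.12}$$
Lemma A.1 applies to $u_t=\theta_t-\hat\theta$, with inputs $\gamma^{-1}(\omega_t-\xi_t)$ for $t\ge T$ and inputs 0 before $T$.

*Step 1: The errors.* Consider $m\le p$ consecutive steps, all at times $t\ge T$, along which the chain stays in $\mathcal B$.

For the modified chain, $\theta_t$ is within $2\eta$ of a root. Hence
$$|\xi_t-S_{j_t}(\theta_t)|\le2Ln^{-1/2}N_{2L\eta}(\theta_t).$$
Every step has length at least $\eta$, so (A.8) and (A.9) give
$$\Bigl(\sum\omega_t^2\Bigr)^{1/2}\le CL^7\delta\sqrt p.\tag{A.13}$$

For the original chain, $|\xi_t-S_{j_t}(\theta_t)|\le Ln^{-1/2}N_\sigma(\theta_t)$. Let $T'$ be the first time $t\ge T$ at which $\theta_t$ is crowded. If the $m$ steps all precede $T'$, then (A.8) gives
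$$\Bigl(\sum\omega_t^2\Bigr)^{1/2}\le CL^7\delta\sqrt p+CLn^{-0.03}\sqrt m.\tag{A.14}$$
For the modified chain we set $T'=\infty$.

*Step 2: Confinement.* Suppose that all states before time $t\le Kp$ have norm at most $\rho$. By Lemma A.2,
$$S_{j_t}\bigl(\theta_{t-1}\pm\tfrac13\rho L\,\iota_{j_t}\bigr)=\mp\tfrac13\gamma\rho L+O(\rho).$$
Since $|\xi_t|\le L$, every root lies between these two points, and so $\theta_t\in\mathcal B$. If also $t<T'$, then Step 1 and Lemma A.1 give $\|\theta_t\|\le CL^3\sqrt p\le\rho$. By induction, the chain stays in $\mathcal B$ up to and including time $\min(T',Kp)$.

*Step 3: The original chain is not trapped again.* We show that whp $T'>Kp$. This is immediate if $2p<N$, so assume that Lemma A.5 applies.

The first move ends at a jump of the marginal score, and thus sets a residual outside $H$ to 0. By Lemma A.5(c), its length is at least $1/(nL)>n^{-2}$. That coordinate is not updated again in the next $M-1$ steps, and the states reached in these steps lie in a slice through $\hat\theta$. By Lemma A.5(b), $T'\le Kp$ therefore implies $T'\ge T+M$.

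Fix $t$, and condition on the data and on the first $t$ steps. Consider the slice through $\theta_t$ with free coordinates $j_{t+1},\dots,j_{t+M}$. Lemma A.5(a) provides at most $n$ centers for this slice, and they do not depend on the future signs. Suppose that $t\ge T$ and $T'=t+M\le Kp$. Then $\theta_{t+M}$ is within $n^{-2}$ of one of the centers.

Each intermediate state takes its coordinates from $\theta_t$ and $\theta_{t+M}$ in a fixed pattern. It is therefore determined, to within $n^{-2}$, by $\theta_t$ and that center. Now use (A.12) and (A.14), noting that $\delta\sqrt p\le n^{0.1625}$ and $\sqrt M\ge n^{0.175}$. They place $(\xi_{t+1},\dots,\xi_{t+M-1})$ within $n^{-0.01}\sqrt M$ of a vector determined by the data, $\theta_t$, and the center. At least half of these conditionally independent variables must then fall within $2n^{-0.01}$ of prescribed values.

By the Berry–Esseen theorem, each does so with probability at most $Cn^{-0.01}$. The conditional probability for one center is thus at most
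$$2^M(Cn^{-0.01})^{(M-1)/2}\le2^{-M}.$$
A union bound over the centers and over $t$ gives $nKp\,2^{-M}\to0$.

*Step 4: Normal innovations.* Given the data, $\xi_t$ has a bounded fourth moment and is within $CL/\sqrt n$ of $N(0,1)$ in Kolmogorov distance. Its $L^1$ Wasserstein distance from $N(0,1)$ is therefore at most $C(L/\sqrt n)^{3/4}$. By Hölder's inequality, the quantile coupling of $-\xi_t$ with a standard normal $g_t$ satisfies $E_*(\xi_t+g_t)^2\le n^{-1/5}$.

Use this coupling for $t>T$. For $t\le T$, including $t\le0$, use fresh independent normal variables. Since $T$ is a stopping time, the $g_t$ are iid and independent of the data and of $T$. Let them drive (2).

Let $k_0=\lceil T/p\rceil$. The terms of (3) with $k<k_0$ vanish, so we may assume that $k_0\le K$. Put $\Delta_k=\theta_{kp}-\hat\theta-Z_k$. Only one sweep of nonzero inputs enters $\theta_{k_0p}$, so $\|\Delta_{k_0}\|^2=O_P(pL^2)$. For $k>k_0$,
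$$\Delta_k=\Lambda\Delta_{k-1}+\gamma^{-1}A^{-1}(\omega^{(k)}-\xi^{(k)}-g^{(k)}).$$
Lemma A.1, Young's convolution inequality, and (A.13) or (A.14) give
$$\frac1{Kp}\sum_{k=k_0}^K\|\Delta_k\|^2=O_P\bigl(L^4/K+L^{18}\delta^2+L^6n^{-0.06}+L^4n^{-1/5}\bigr)=o_P(1).$$
This proves (3) for both chains. The coverage statement of Theorem 4 is Lemma 1 with $\lambda=\infty$.

*Step 5: The intercept.* For the modified chain, any LAD minimizer may serve as $\hat\theta$, and (C3) was used only in Lemma A.3. If there is an intercept, split each staircase at its intercept step. Lemma A.4 applies to the two remaining pieces. In (A.8), the omitted term is bounded by Lemma A.2. In (A.9), it is bounded by the same argument as before with $|\mathcal I|=1$, a case of Lemma A.3 that does not use (C3). The rest of the proof is unchanged. ∎

### Proof of Lemma 1

By (3) and Lemma A.2, there are nonrandom sets $\mathcal J_n\subset\{1,\dots,p\}$, with $|\mathcal J_n|/p\to1$, that have the following property. Along any sequence $j\in\mathcal J_n$,
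$$(\hat\theta_j-\theta_j^\circ)^2+\frac1K\sum_{k=1}^K\bigl(\theta_{kp,j}-\hat\theta_j-Z_{k,j}1\{kp\ge T\}\bigr)^2\to0$$
in probability. To obtain them, truncate the left side at 1, take expectations, and apply Markov's inequality over $j$. It suffices to find the limiting coverage along such a sequence.

Put $s_j^2=\gamma^{-2}(Q^{-1})_{jj}$ and $\phi_n=K^{-1}\#\{k\le K:kp<T\}$. Lyapunov's theorem, applied to $\theta_j^\circ$, shows that $\hat\theta_j/s_j$ is asymptotically standard normal. By (4), $\phi_n$ is asymptotically independent of it and converges in law to $\phi=\min(\mathcal E/\lambda,1)$, where $\mathcal E$ is standard exponential.

By Lemma A.1, the absolute autocorrelations of $Z_{k,j}$ sum to $O(L^2)$. Gebelein's inequality states that the correlation between functions of two jointly normal variables is at most their absolute correlation. Given the data and $T$, the average $K^{-1}\sum_{k\le K,\,kp\ge T}1\{Z_{k,j}\le z\}$ therefore has variance $O(L^2/K)$, uniformly in $z$.

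It follows that the fraction of the values $\theta_{kp,j}$ with sign opposite to that of $\hat\theta_j$ is
$$(1-\phi_n)\Phi(-|\hat\theta_j|/s_j)+o_P(1).$$
The fraction equal to 0 is $o_P(1)$, and the fraction with the same sign as $\hat\theta_j$ is at least $1/2-o_P(1)$. The variable $2\Phi(-|\hat\theta_j|/s_j)$ converges in law to a uniform variable $\mathcal U$ independent of $\phi$. Hence the coverage tends to
$$P\{(1-\phi)\mathcal U>\alpha\}=\int_\alpha^1P(\phi<1-\alpha/u)\,du=c_\alpha(\lambda).\qquad∎$$

### Proof of Theorem 3

Along subsequences with $p\le n^{0.55}$, combine Theorems 1 and 2 with Lemma 1. Along subsequences with $p>n^{0.55}$ we have $\lambda=0$. Whenever $\lambda=0$, Theorem 1 shows that whp $I_j=\{\hat\beta_j\}$ for all $j$, and $\hat\beta_j\ne\beta_j$ almost surely. This proves (5).

If $p\le\sqrt n$, then $\lambda_n\ge cK\to\infty$. If $p>\sqrt n$, then the normal tail bounds show that $\lambda_n$ is of exact order $K\sqrt n\exp\{-p^2/(\pi n)\}$. The statements about $p_*$ follow. ∎
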